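\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def \bR {\mathbb{R}}
\def \bE {\mathbb{E}}
\def \cG {\mathcal{G}}
\def \cMG {\mathcal{MG}}
\def \cK {\mathcal{K}}
\def \cQ {\mathcal{Q}}
\def \core {\mathsf{C}}
\def \mcore {\mathsf{MC}}
\def \PI {\mathsf{PI}}
\def \sh {\mathsf{sh}}
\def \sel {\mathsf{S}}

\begin{document}

\title{On the coalitional rationality that survives sharing\\
in the monotonic $k$-additive core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An element of the $k$-additive core gives every coalition at least its worth,
but it pays groups of up to $k$ players, and these payments still have to be
shared among individuals. We ask what fraction of its worth a coalition is sure
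to keep after sharing, when the element is monotone. Among sharing rules fixed
in advance, the Shapley value has the best worst-case guarantee. This guarantee
is $1/2$ for $k=2$. For all $2\leq k\leq n$, where $n$ is the number of players,
it is $\binom{n-1}{\lfloor (k-1)/2\rfloor}^{-1}$ up to a factor polynomial in
$k$. For fixed $k\geq 3$ it therefore tends to zero, and we find its exact
asymptotic value. If the sharing rule may depend on the element to be shared,
the best guarantee is $1/\min(n,k^2)$ up to an absolute constant factor.
\end{abstract}

\section{Introduction}
The core of a cooperative game $v$ consists of the divisions $x$ of the total
worth that are coalitionally rational: $x(S)\geq v(S)$ for each coalition $S$.
Many games have no such division. The $k$-additive core of Miranda and Grabisch
\cite{migr10} keeps these inequalities and allows payments to groups of at most
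$k$ players. A sharing rule then distributes the payment of each group among
its members.

The second step can undo the first. Grabisch and Li \cite[Th.~1]{grli11} proved
that for $k\geq 2$, a sharing rule with positive weights maps the $k$-additive
core onto the set of all preimputations, so that no coalition other than the
grand coalition is guaranteed anything. One response, due to Gonzalez and
Grabisch \cite{gogr15}, is to select elements whose payments to groups are as
small as possible. Another is to use the monotonic $k$-additive core, which is
bounded. Its image is considered in \cite{grli11} for certain rules that give
each payment to a single player.

We study the following question: \emph{how much coalitional rationality is left
once an element of the monotonic $k$-additive core has been shared?} We measure
it by the largest $r$ for which $x(S)\geq r\,v(S)$ always holds. This is the
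multiplicative relaxation of the core \cite{fake93}, closely related to the cost
of stability \cite{bac09}. To our knowledge the question has not been asked
before. Its answer depends on when the sharing rule is chosen. Let $n$ be the
number of players, $2\leq k\leq n$, and $d=\lfloor(k-1)/2\rfloor$.

Suppose first that the rule is fixed in advance. Then equal sharing, that is,
the Shapley value, is optimal. It guarantees to each single player a fraction
$1/\lfloor(k+1)^2/4\rfloor$, whatever $n$ is, and for $k=2$ it guarantees $1/2$
to every coalition. From $k=3$ on, the guarantee for coalitions vanishes as $n$
grows. It is within a factor polynomial in $k$ of $1/\binom{n-1}{d}$ for all $n$
and $k$ (Theorem~\ref{th:1}), and for fixed $k$ it is asymptotic to
\[
\frac{(d!)^3}{(2d)!}\Big(\frac4n\Big)^d\quad (k\text{ odd}),\qquad
\frac12\,\frac{(d!)^3}{(2d)!}\Big(\frac4n\Big)^d\quad (k\text{ even})
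\]
(Theorem~\ref{th:2}). For fixed $k\geq4$, a careful choice of the element does
not restore a constant guarantee for the Shapley value
(Proposition~\ref{prop:3}).

Suppose next that the rule is chosen after the element. Then a fraction
$4/(\pi^2k^2)$ can always be given to all coalitions at once, and the best
guarantee has order $1/\min(n,k^2)$ (Theorem~\ref{th:3}). For fixed $k\geq 3$,
fixing the rule in advance thus costs a factor of order $n^d$.

Two of our tools come from other fields. Lemma~\ref{lem:3} belongs to the theory
of limited independence \cite{bgp12,pyy11}, and Lemma~\ref{lem:5} adapts an
argument of Anshu, Ben-David and Kundu \cite{abk21} on fractional block
sensitivity. We prove both in the form that we need.

Section~\ref{sec:def} fixes the vocabulary. Section~\ref{sec:basic} shows that
the Shapley value is optimal and reduces its guarantee to a problem on
nonnegative polynomials. The main results are in Section~\ref{sec:fixed} for
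fixed rules and in Section~\ref{sec:adapted} for adapted rules.

We write $x(S)$ for $\sum_{i\in S}x_i$ and $i$ for $\{i\}$. The degree of a
polynomial is its total degree, and $a_n\sim b_n$ means $a_n/b_n\to1$.

\section{Notations and definitions}\label{sec:def}
Let $N=\{1,\ldots,n\}$. A \emph{game} is a function $v:2^N\to\bR$ with
$v(\emptyset)=0$. It is \emph{monotone} if it is nondecreasing for inclusion.
Its \emph{M\"obius transform} $m^v$ is determined by
$v(S)=\sum_{K\subseteq S}m^v(K)$. The game is \emph{at most $k$-additive} if
$m^v(K)=0$ whenever $|K|>k$. Equivalently, $v(S)$ is a polynomial of degree at
most $k$ in the indicator vector of $S$.

We use the following sets and mappings, mostly in the notation of \cite{grli11}.
\begin{enumerate}
\item $\cG(N)$ is the set of games, and $\cMG^k(N)$ the set of monotone games
that are at most $k$-additive.
\item $\PI(v):=\{x\in\bR^n\mid x(N)=v(N)\}$ is the set of \emph{preimputations}.
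For $r\in[0,1]$, the \emph{$r$-core} is
\[
\core_r(v):=\{x\in\PI(v)\mid x(S)\geq r\,v(S),\ \forall S\subsetneq N\}.
\]
\item The \emph{monotonic $k$-additive core} is
\[
\mcore^k(v):=\{\phi\in\cMG^k(N)\mid \phi(S)\geq v(S),\ \forall S\subseteq N,
\text{ and }\phi(N)=v(N)\}.
\]
\item A \emph{sharing function} $q$ assigns to each nonempty $K\subseteq N$ a
probability vector $(q(K,i))_{i\in K}$. Their set is $\cQ(N)$. The \emph{sharing
value} of $q$ is
\[
x_i^q(\phi):=\sum_{K\ni i}q(K,i)\,m^\phi(K),\quad i\in N.
\]
\item The \emph{selectope} \cite{hps77,dhp00} is the polytope
$\sel(\phi):=\{x^q(\phi)\mid q\in\cQ(N)\}\subseteq\PI(\phi)$.
\item The \emph{Shapley value} $\sh$ \cite{sha53} is the sharing value of
$q(K,i)=1/|K|$. Also, $\sh_i(\phi)$ is the expectation of
$\phi(T\cup i)-\phi(T)$, where $T$ is the set of predecessors of $i$ in a
uniformly random order.
\end{enumerate}

We always assume $2\leq k\leq n$. We say that $q$ \emph{guarantees} $r\in[0,1]$
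if
\[
x^q(\mcore^k(v))\subseteq\core_r(v),\quad\forall v\in\cG(N).
\]
We study three quantities.
\begin{enumerate}
\item The \emph{fixed guarantee} $\rho(n,k)$ is the supremum of the numbers $r$
guaranteed by some $q\in\cQ(N)$.
\item The \emph{adapted guarantee} $\rho^*(n,k)$ is the supremum of the numbers
$r\in[0,1]$ such that $\sel(\phi)\cap\core_r(v)\neq\emptyset$ for all
$v\in\cG(N)$ and all $\phi\in\mcore^k(v)$.
\item The guarantee of the Shapley value to coalitions of size $s$, where
$1\leq s\leq n$, is
\[
\rho_s(n,k):=\inf\Big\{\frac{\sh(\phi)(S)}{\phi(S)}\ \Big|\
\phi\in\cMG^k(N),\ |S|=s,\ \phi(S)>0\Big\}.
\]
\end{enumerate}
Finally, we put
\[
d:=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad
R_k:=\Big\lfloor\frac{(k+1)^2}4\Big\rfloor,\qquad
\epsilon_k:=\begin{cases}1&\text{if $k$ is odd,}\\ 1/2&\text{if $k$ is even.}\end{cases}
\]
Note that $k^2/4\leq R_k\leq k^2/2$.

\section{Basic results and facts on guarantees}\label{sec:basic}
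Every $\phi\in\cMG^k(N)$ belongs to $\mcore^k(\phi)$, and $\phi\in\mcore^k(v)$
implies $\core_r(\phi)\subseteq\core_r(v)$. Hence in the definitions of $\rho$
and $\rho^*$ it is enough to consider $v=\phi$. In particular, $q$ guarantees
$r$ if and only if
\begin{equation}\label{eq:guar}
x^q(\phi)(S)\geq r\,\phi(S),\quad\forall\phi\in\cMG^k(N),\ \forall S\subseteq N.
\end{equation}

\begin{proposition}\label{prop:1}
If some sharing function guarantees $r$, then so does the Shapley value.
Therefore $\rho(n,k)=\min_s\rho_s(n,k)$.
\end{proposition}
\begin{proof}
Let $q$ satisfy (\ref{eq:guar}). For a permutation $\sigma$ of $N$, put
$q^\sigma(K,i):=q(\sigma K,\sigma i)$. Then
$x^{q^\sigma}(\phi)(S)=x^q(\phi\circ\sigma^{-1})(\sigma S)\geq r\,\phi(S)$. Since
(\ref{eq:guar}) is linear in $q$, the average of all the $q^\sigma$ satisfies it
too, and this average is $1/|K|$. For the last assertion, coalitions with
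$\phi(S)=0$ can be ignored because $\sh(\phi)\geq0$.
\end{proof}

We need two classical inequalities, due to Luk\'acs \cite{luk18} and to
A.~Markov (see \cite{sze75,boer95}).
\begin{lemma}\label{lem:1}
Let $G$ be a polynomial that is nonnegative on $[0,1]$, with maximum $M$ on this
interval.
\begin{enumerate}
\item[(i)] If $\deg G\leq k-1$, then $M\leq R_k\int_0^1G$. There is such a
polynomial $G_k$ with $\int_0^1G_k=1$ and $G_k(0)=R_k$.
\item[(ii)] If $\deg G\leq e$, then $|G'|\leq e^2M$ on $[0,1]$.
\end{enumerate}
\end{lemma}

Let $\tau$ be uniform on $[0,1]$. Given $\tau$, let $X\in\{0,1\}^{n-1}$ have
independent coordinates, each equal to 1 with probability $\tau$. This is the
law of the set of predecessors of a player in a random order \cite{owe72}. Split
the coordinates into any two sets $I$ and $J$ of sizes $s-1$ and $n-s$. Let
$X^0$ be obtained from $X$ by setting the coordinates in $J$ to zero, and let
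$A$ and $B$ count the ones of $X$ in $I$ and in $J$. Then $A$ is uniform on
$\{0,\ldots,s-1\}$.

Two facts about a polynomial $f$ on the cube will be used repeatedly. First,
$\bE[f(X)\mid\tau=t]$ and $\bE[f(X^0)\mid\tau=t]$ are polynomials in $t$ of
degree at most $\deg f$. Second, the average of $f$ over the permutations of $I$
and of $J$ is a polynomial $p(a,b)$ of degree at most $\deg f$ in the numbers
$a,b$ of ones in $I$ and $J$. Indeed, the average of a multilinear monomial with
$i$ variables in $I$ and $j$ in $J$ is proportional to $\binom ai\binom bj$.

\begin{lemma}\label{lem:2}
For $1\leq s\leq n$,
\[
\rho_s(n,k)=\inf_f\frac{\bE f(X)}{\bE f(X^0)},
\]
where $f$ ranges over the polynomials of degree at most $k-1$ that are
nonnegative on $\{0,1\}^{n-1}$ and satisfy $\bE f(X^0)>0$. One may restrict to
$f=p(a,b)$, and the ratio is then $\bE p(A,B)/\bE p(A,0)$.
\end{lemma}
\begin{proof}
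Call $r$ the infimum. Take $\phi\in\cMG^k(N)$, $|S|=s$ and $i\in S$, and let
$I=S\setminus i$, $J=N\setminus S$. The function $f_i(T):=\phi(T\cup i)-\phi(T)$,
$T\subseteq N\setminus i$, is nonnegative of degree at most $k-1$. We have
$\bE f_i(X)=\sh_i(\phi)$, while $\bE f_i(X^0)$ is the Shapley value of $i$ in the
restriction of $\phi$ to $S$. Summing $\bE f_i(X)\geq r\,\bE f_i(X^0)$ over
$i\in S$ gives $\sh(\phi)(S)\geq r\,\phi(S)$.

Conversely, take an admissible $f$. Averaging changes neither expectation, so we
may assume $f=p(a,b)$. Define
\[
\phi(T):=\sum_{a=0}^{|T\cap S|-1}p(a,|T\setminus S|)+M\,|T\setminus S|.
\]
This is a polynomial of degree at most $k$ in $|T\cap S|$ and $|T\setminus S|$.
The marginal contribution of each $i\in S$ is $f\geq0$, and those of the other
players are nonnegative if $M$ is large. So $\phi\in\cMG^k(N)$, with
$\sh(\phi)(S)=s\,\bE p(A,B)$ and $\phi(S)=s\,\bE p(A,0)$.
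\end{proof}

We can now settle the case of single players and the two extreme values of $k$.
\begin{proposition}\label{prop:2}
\begin{enumerate}
\item[(i)] $\rho_1(n,k)\geq1/R_k$, and $\rho_1(n,k)\to1/R_k$ as $n\to\infty$ with
$k$ fixed.
\item[(ii)] $\rho(n,2)=1/2$.
\item[(iii)] $\rho(n,n)=1/\binom n{\lfloor n/2\rfloor}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $s=1$ the ratio of Lemma~\ref{lem:2} is $(\int_0^1G)/G(0)$, where
$G(t)=\bE[f(X)\mid\tau=t]$. Lemma~\ref{lem:1}(i) gives the bound. For the limit,
take $f=G_k(b/(n-1))$ and note that $B/(n-1)\to\tau$ in law.

(ii) If $f$ is affine and nonnegative on the cube, then
$\bE f(X)=\frac12(f(y)+f(\mathbf 1-y))\geq\frac12f(y)$ for each vertex $y$. Hence
$\rho(n,2)\geq1/2$. The game equal to 1 on the coalitions that meet $\{1,2\}$,
and to 0 elsewhere, shows that $1/2$ cannot be improved.

(iii) Let $|S|=s$ and let $\phi$ be monotone. The members of $S$ come first in a
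random order with probability $1/\binom ns$, and they then receive $\phi(S)$ in
total. Hence $\rho_s(n,n)\geq1/\binom ns$. Equality holds for the game equal to
0 on the proper subsets of $S$ and to 1 elsewhere.
\end{proof}

\begin{remark}
We do not use the description of images of $\mcore^k(v)$ in Section~5 of the
arXiv version of \cite{grli11}. It rests on the claim that linear images commute
with intersections of polyhedra, whereas only one inclusion holds. For example,
take $n=3$, $k=2$, and $v(S)=1$ if $S$ meets $\{2,3\}$, $v(S)=0$ otherwise. By
Corollary~2 there, $(1,0,0)$ would be the marginal vector of some
$\phi\in\mcore^2(v)$ for the order $1,2,3$. Such a $\phi$ equals 1 on all
nonempty coalitions, so $m^\phi(N)=1$, a contradiction.
\end{remark}

\section{Rationality guaranteed by a fixed sharing rule}\label{sec:fixed}
We start by comparing the maximum of a nonnegative polynomial on the cube with
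its mean. By duality, this is the problem of the largest atom of a distribution
with limited independence \cite{bgp12}. Bounds that are sharp for fixed degree
are given in \cite{pyy11}, and the exponential rate for linear degree follows
from a result of Samorodnitsky quoted in \cite[footnote~5]{pol17}. We need an
explicit bound valid for all degrees.

\begin{lemma}\label{lem:3}
Let $1\leq d\leq\nu/2$, and let $f$ be a polynomial of degree at most $2d+1$ that
is nonnegative on $\{0,1\}^\nu$, with uniform mean $\bar f$. Then
$\max f\leq2\sqrt{8d}\,\binom\nu d\,\bar f$.
\end{lemma}
\begin{proof}
Put $\beta:=\nu^\nu/(d^d(\nu-d)^{\nu-d})$. The usual entropy estimates
\cite[Ch.~10, Lemma~7]{masl77} give $\binom{2\nu}{2d}\leq\beta^2$ and
$\beta\leq\sqrt{8d}\binom\nu d$. The polynomial $f(y)+f(\mathbf1-y)$ has degree
at most $2d$, dominates $f$, and has mean $2\bar f$. It therefore suffices to
prove $\max f\leq\beta\bar f$ when $\deg f\leq2d$.

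After flipping coordinates, we may assume that the maximum is at $0$. Let $p(j)$
be the mean of $f$ on the vertices with $j$ ones. Then $p$ is a polynomial of
degree at most $2d$, and $p(0)=\max f$.

Consider the polynomials of degree at most $2d$ as functions on the
$\nu$-subsets of a set of size $2\nu$. They form a space of dimension
$D\leq\binom{2\nu}{2d}$, because a monomial $y_K=\prod_{i\in K}y_i$ with $|K|<2d$
equals $\sum_{i\notin K}y_{K\cup i}/(\nu-|K|)$ there. If $(e_\ell)$ is an
orthonormal basis for the uniform probability, then $\sum_\ell e_\ell^2$ is
invariant under permutations, hence equal to $D$ everywhere. By Cauchy--Schwarz,
each $g$ in the space satisfies $\max g^2\leq D\cdot\mathrm{mean}(g^2)$. We apply
this to $g(T)=p(|T\setminus T_0|)$, with $T_0$ a fixed $\nu$-subset:
\[
p(0)^2\leq\frac{\beta^2}{\binom{2\nu}\nu}\sum_{j}\binom\nu j^2p(j)^2
\leq\frac{\beta^2}{\binom{2\nu}\nu}\big(2^\nu\bar f\big)^2
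\leq(2\nu+1)\,\beta^2\bar f^{\,2}.
\]
Now apply this inequality to the product of $L$ copies of $f$ in disjoint sets
of variables, which has parameters $L\nu$, $Ld$ and $\beta^L$. We get
$(\max f)^{2L}\leq(2L\nu+1)(\beta\bar f)^{2L}$. Take $2L$-th roots and let
$L\to\infty$.
\end{proof}

This determines the fixed guarantee up to a factor that does not depend on $n$.
\begin{theorem}\label{th:1}
For all $2\leq k\leq n$,
\[
\frac1{2k^{5/2}}\ \leq\ \binom{n-1}{d}\,\rho(n,k)\ \leq\ \frac{k^2}2.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:2}(ii) we may assume $k\geq3$, so that
$1\leq d\leq(n-1)/2$. Take $f$ as in Lemma~\ref{lem:2}. Since
$\bE[f(X)\mid\tau=\frac12]=\bar f$, Lemmas~\ref{lem:1}(i) and \ref{lem:3} give
\[
\bE f(X)\geq\frac{\bar f}{R_k}\geq\frac{\max f}{2\sqrt{8d}\,R_k\binom{n-1}d}
\geq\frac{\bE f(X^0)}{2k^{5/2}\binom{n-1}d}.
\]
This holds for all $s$ and proves the lower bound.

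For the upper bound, give the polynomials of degree at most $d$ on
$\{0,1\}^{n-1}$ the inner product $\bE[P(X)Q(X)]$, and let $e_1,\ldots,e_D$ be an
orthonormal basis. We have $\bE\sum_\ell e_\ell(X)^2=D\geq\binom{n-1}d$, so some
vertex $y$ satisfies $\kappa:=\sum_\ell e_\ell(y)^2\geq\binom{n-1}d$. Put
\[
f:=\Big(\sum_\ell e_\ell(y)\,e_\ell\Big)^2.
\]
Then $\deg f\leq k-1$, $\bE f(X)=\kappa$ and $f(y)=\kappa^2$. Let $I$ be the
support of $y$ and $s=|I|+1$. Then $\bE[f(X^0)\mid\tau=1]=f(y)$, and
Lemma~\ref{lem:1}(i) gives $\bE f(X^0)\geq\kappa^2/R_k$. By Lemma~\ref{lem:2},
$\rho_s(n,k)\leq R_k/\kappa$.
\end{proof}

We next look for the exact asymptotic value when $k$ is fixed. The following
lemma disposes of very small and very large coalitions.
\begin{lemma}\label{lem:4}
For all $k$ and $j$ there is $c>0$ such that $\rho_s(n,k)\geq c$ whenever
$\min(s,n-s)\leq j$.
\end{lemma}
\begin{proof}
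By equivalence of norms in finite dimension, there is $c>0$ such that
$\int_0^1(t(1-t))^jG(t)\,dt\geq c\max_{[0,1]}G$ for each $G$ of degree less than
$k$ that is nonnegative on $[0,1]$. Take $f$ as in Lemma~\ref{lem:2}, and write
$X=(X_I,X_J)$.

If $n-s\leq j$, the event $X_J=0$ has probability at least $(t(1-t))^j$ given
$\tau=t$. Keeping only this event, and taking $G(t)=\bE[f(X^0)\mid\tau=t]$, we
get $\bE f(X)\geq c\max G\geq c\,\bE f(X^0)$.

If $s\leq j$, let $y\in\{0,1\}^I$ maximize $f(y,0)$. Keeping only the event
$X_I=y$, and taking $G(t)=\bE[f(y,X_J)\mid\tau=t]$, we get in the same way
$\bE f(X)\geq c\,G(0)=c\,f(y,0)\geq c\,\bE f(X^0)$.
\end{proof}

\begin{theorem}\label{th:2}
Fix $k\geq3$. If $s\to\infty$ and $n-s\to\infty$, then
\begin{equation}\label{eq:asy}
\rho_s(n,k)\sim\epsilon_k\,\frac{(d!)^3}{(2d)!}\Big(\frac n{s(n-s)}\Big)^d.
\end{equation}
Consequently, as $n\to\infty$,
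\[
\rho(n,k)\sim\epsilon_k\,\frac{(d!)^3}{(2d)!}\Big(\frac4n\Big)^d.
\]
\end{theorem}
\begin{proof}
We work along a sequence of pairs $(n,s)$, and index objects by $n$ only. Define
$h$ by $\frac1h=\frac1{s-1}+\frac1{n-s}$. Then $h\to\infty$ and
$h\sim s(n-s)/n$. Put
\[
\gamma:=d!\int_0^1(t(1-t))^d\,dt=\frac{(d!)^3}{(2d+1)!}.
\]
Statement (\ref{eq:asy}) says that $h^d\rho_s(n,k)\to\epsilon_k(2d+1)\gamma$.

\medskip\noindent\emph{Change of variables.} Put
\[
u=\frac a{s-1},\qquad w=\frac b{n-s},\qquad z=\sqrt h\,(u-w).
\]
Let $\Gamma_n$ be the set of points $(u,z)$ obtained from integers
$0\leq a\leq s-1$ and $0\leq b\leq n-s$, and let $(U,Z)$ be the image of
$(A,B)$. The map $(a,b)\mapsto(u,z)$ is an affine bijection of the plane. Hence,
by Lemma~\ref{lem:2},
\begin{equation}\label{eq:F}
\rho_s(n,k)=\inf_F\frac{\bE F(U,Z)}{\bE F(U,\sqrt h\,U)},
\end{equation}
over the polynomials $F$ of degree at most $k-1$ that are nonnegative on
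$\Gamma_n$ and give a positive denominator.

Each point of $(0,1)\times\bR$ is a limit of points of $\Gamma_n$. Indeed,
$w=u-z/\sqrt h$ eventually lies in $(0,1)$, and the mesh in $z$ is
$\sqrt h/(n-s)\leq(n-s)^{-1/2}$.

Given $\tau=t$, the variable $Z$ is a sum of uniformly small independent centered
terms, with total variance $t(1-t)$. By the central limit theorem, $(U,Z)$
converges in law to the measure $\mu$ under which $u$ is uniform on $[0,1]$ and,
given $u$, $z$ is centered Gaussian with variance $u(1-u)$. The support of $\mu$
is the strip $[0,1]\times\bR$. Hoeffding's inequality gives
$\Pr(|Z|\geq\xi)\leq2e^{-2\xi^2}$, so all moments of $(U,Z)$ converge to those
of $\mu$.

For $0<u<1$, the monic Hermite polynomial of degree $d$ for the variance
$u(1-u)$ is
\[
H(u,z):=\sum_{0\leq j\leq d/2}\frac{(-1)^j\,d!}{2^j\,j!\,(d-2j)!}\,
(u(1-u))^j\,z^{d-2j}.
\]
Its Gaussian mean square is $d!\,(u(1-u))^d$, which is the smallest possible for
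a monic polynomial of degree $d$ in $z$. Observe that $H$ also has degree $d$ as
a polynomial in the pair $(u,z)$.

\medskip\noindent\emph{Upper bound.} In (\ref{eq:F}), take $F=H^2$ if $k$ is odd,
and $F=(1-w)H^2=(1-u+z/\sqrt h)H^2$ if $k$ is even. The numerator tends to
$\gamma$ in the first case. In the second it tends to $\gamma/2$, by the
symmetry $u\leftrightarrow1-u$. In the denominator $w=0$, so
\[
h^{-d}\,\bE F(U,\sqrt h\,U)\to\int_0^1u^{2d}\,du=\frac1{2d+1}.
\]
Hence $\limsup h^d\rho_s(n,k)\leq\epsilon_k(2d+1)\gamma$.

\medskip\noindent\emph{Lower bound.} Take any admissible polynomials $F_n$,
normalized by $\bE F_n(U,Z)=1$. It suffices to show that each subsequence has a
further subsequence along which $h^{-d}\,\bE F_n(U,\sqrt h\,U)$ has a limit at
most $1/(\epsilon_k(2d+1)\gamma)$. So we may pass to subsequences freely.

The coefficients of $F_n$ are bounded. Otherwise, dividing $F_n$ by the largest
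modulus of its coefficients and passing to the limit, we would get a nonzero
polynomial that is nonnegative on the strip and has $\mu$-integral zero, which
is impossible. We may thus assume $F_n\to F$, with $F\geq0$ on the strip and
$\int F\,d\mu=1$. Write
\[
F_n(u,z)=c_nz^{2d+1}+\ell_n(u)z^{2d}+(\text{terms of lower degree in }z).
\]
Here $\ell_n$ is affine. If $k$ is odd, then $c_n=0$ and $\ell_n$ is constant.
Uniformly for $(u,w)\in[0,1]^2$,
\begin{equation}\label{eq:L}
h^{-d}F_n\big(u,\sqrt h(u-w)\big)=(u-w)^{2d}L_n(u,w)+O(h^{-1/2}),
\end{equation}
where $L_n(u,w):=\ell_n(u)+\sqrt h\,c_n(u-w)$. The left side is nonnegative at
$(u,w)=(1,0)$ and $(0,1)$, so $\sqrt h\,c_n$ is bounded below and above. We may
therefore assume that $L_n$ tends to an affine function $L$.

The grid of points $(u,w)$ becomes dense in the square, so (\ref{eq:L}) gives
$L\geq0$ off the diagonal, hence on the whole square. If $k$ is odd, $L$ is
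constant. In any case $L(u,w)+L(1-u,1-w)=2L(\frac12,\frac12)$. Thus
\begin{equation}\label{eq:Lmax}
L(u,w)\leq L(\tfrac12,\tfrac12)/\epsilon_k,\quad\forall(u,w)\in[0,1]^2.
\end{equation}

Since $c_n\to0$, the polynomial $F(u,\cdot)$ has degree at most $2d$, and its
coefficient of $z^{2d}$ is $L(u,u)$. Being nonnegative on $\bR$, it is the sum of
the squares of two polynomials of degree at most $d$. The squares of their
coefficients of $z^d$ add up to $L(u,u)$. The extremal property of $H$ now gives
\begin{equation}\label{eq:Lmid}
1=\int F\,d\mu\geq\int_0^1L(u,u)\,d!\,(u(1-u))^d\,du
=\gamma\,L(\tfrac12,\tfrac12).
\end{equation}
From (\ref{eq:L}), (\ref{eq:Lmax}) and (\ref{eq:Lmid}),
\[
h^{-d}\,\bE F_n(U,\sqrt h\,U)\to\int_0^1u^{2d}L(u,0)\,du
\leq\frac1{\epsilon_k(2d+1)\gamma}.
\]
This proves (\ref{eq:asy}).

\medskip\noindent\emph{Minimum over $s$.} The choice $s=\lfloor n/2\rfloor$ gives
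the required upper bound on $\rho(n,k)$, and in particular $\rho(n,k)\to0$. By
Lemma~\ref{lem:4}, a minimizing size $s$ must then satisfy
$\min(s,n-s)\to\infty$. So (\ref{eq:asy}) applies to it, and $s(n-s)\leq n^2/4$
gives the lower bound.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For $k=3,4,5,6$, the fixed guarantee is asymptotic to $2/n$, $1/n$,
$16/(3n^2)$ and $8/(3n^2)$ respectively.
\item The proof explains the break between $k=2$ and $k=3$. In a random order, a
large coalition and its large complement arrive in almost equal proportions $u$
and $w$. From $k=3$ on, marginal contributions can be proportional to $(u-w)^2$.
They are then small along most orders, but large when the coalition forms
alone.
\end{enumerate}
\end{remark}

The fixed guarantee refers to the worst element of $\mcore^k(v)$. For $k\geq4$
it can happen that the Shapley value fails on all of them.
\begin{proposition}\label{prop:3}
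Fix $k\geq4$. For each even $n\geq k$ there are a game $v_n\in\cMG^k(N)$ and a
coalition $S$ of size $n/2$, with $v_n(S)=v_n(N)=1$, such that
\[
\max\{\sh(\phi)(S)\mid\phi\in\mcore^k(v_n)\}\to0\quad(n\to\infty).
\]
\end{proposition}
\begin{proof}
The polynomial $uw(u^2-3uw+3w^2)$ has partial derivatives $3w(u-w)^2$ and
$u(u-3w)^2$. Therefore
\[
\psi(u,w):=uw^{k-3}(u^2-3uw+3w^2)
\]
is nonnegative and nondecreasing in each variable on $[0,1]^2$. It has degree
$k$, and $\psi(t,t)=t^k$, $\partial_u\psi(t,t)=0$. Let $|S|=s=n/2$. For a
coalition $T$, let $u$ and $w$ now be the proportions of $S$ and of
$N\setminus S$ that are \emph{missing} from $T$, and put $v_n(T):=1-\psi(u,w)$.
Then $v_n\in\cMG^k(N)$ and $v_n(S)=v_n(N)=1$.

Take any $\phi_n\in\mcore^k(v_n)$. Averaging over the permutations of $S$ and of
$N\setminus S$ keeps $\phi_n$ in $\mcore^k(v_n)$ and does not change
$\sh(\phi_n)(S)$. So we may write $\phi_n=1-\psi_n(u,w)$, where
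$\deg\psi_n\leq k$, $\psi_n(1,1)=1$, and $0\leq\psi_n\leq\psi$ on the grid of mesh
$1/s$. For large $n$, Lagrange interpolation on a $(k+1)\times(k+1)$ subgrid
with nearly equal spacing shows that the coefficients of $\psi_n$ are bounded.

Let $\psi_\infty$ be the limit of a subsequence. Then
$0\leq\psi_\infty\leq\psi$ on the square. The polynomial $\psi_\infty(t,t)$ has
degree at most $k$, lies between $0$ and $t^k$ on $[0,1]$, and equals 1 at $t=1$,
so it is $t^k$. Thus $\psi-\psi_\infty$ attains its minimum all along the
diagonal, whence $\partial_u\psi_\infty(t,t)=\partial_u\psi(t,t)=0$ for $0<t<1$.
Along the subsequence,
\[
\sh(\phi_n)(S)=\bE\,\partial_u\psi_n\Big(1-\frac As,1-\frac Bs\Big)+O(1/s)
\to\int_0^1\partial_u\psi_\infty(t,t)\,dt=0.
\]
Each subsequence has such a further subsequence, and the result follows.
\end{proof}
We do not know whether, for $k=3$, a suitable choice of the element always gives
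the Shapley value a guarantee independent of $n$.

\section{Rationality guaranteed by an adapted sharing rule}\label{sec:adapted}
We now let $q$ depend on $\phi$. There are two things to show: that $\phi$ has a
nonempty $r$-core for some $r$ of order $1/k^2$, and that this $r$-core can be
reached by sharing. A \emph{balanced system} on $T\subseteq N$ is a family of
weights $\lambda_S\geq0$, $\emptyset\neq S\subseteq T$, such that
$\sum_{S\ni i}\lambda_S=1$ for all $i\in T$.

The first step is a real-valued form of the quadratic bound on fractional block
sensitivity in terms of approximate degree, due to Kulkarni and Tal
\cite{kuta16} (see also \cite{lozh23} for bounded functions). The proof below,
by composition with a Chebyshev polynomial, follows Anshu, Ben-David and Kundu
\cite{abk21}.

\begin{lemma}\label{lem:5}
For any $\phi\in\cMG^k(N)$ and any balanced system $\lambda$ on $T\subseteq N$,
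\[
\sum_S\lambda_S\,\phi(S)\leq\min\Big(n,\frac{\pi^2k^2}4\Big)\phi(T).
\]
\end{lemma}
\begin{proof}
The first bound follows from $0\leq\phi(S)\leq\phi(T)$ and
$\sum_S\lambda_S\leq n$. For the second, we may assume $\lambda$ rational, since
the balanced systems form a polytope with rational vertices. Let $D$ be a common
denominator, and let $S_1,\ldots,S_L$ be a list in which each $S$ occurs
$D\lambda_S$ times. Each $i\in T$ lies in exactly $D$ sets of the list.

Let $e:=\lceil\pi\sqrt D/2\rceil$, let $P_e$ be the Chebyshev polynomial defined
by $P_e(\cos\theta)=\cos e\theta$, and put
\[
g(\xi):=\tfrac12-\tfrac12P_e\big(1-\xi(1-\cos(\pi/e))\big).
\]
Then $g(0)=0$ and $g(1)=1$. Also $0\leq g\leq1$ on $[0,D]$, because
$D(1-\cos(\pi/e))\leq D\pi^2/(2e^2)\leq2$. Let $\hat\phi$ be the multilinear
extension to $[0,1]^T$ of the restriction of $\phi$ to $T$. Its values lie in
$[0,\phi(T)]$. For $y\in\{0,1\}^L$, put
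\[
\Phi(y):=\hat\phi\Big(\Big(g\Big(\sum_{j\mid S_j\ni i}y_j\Big)\Big)_{i\in T}\Big).
\]
This polynomial has degree at most $ke$ and values in $[0,\phi(T)]$. It vanishes
at $0$ and equals $\phi(S_j)$ at the $j$-th unit vector.

Let $G(t)$ be the mean of $\Phi$ when the $y_j$ are independent and equal to 1
with probability $t$. Then $\deg G\leq ke$, and Lemma~\ref{lem:1}(ii) gives
\[
D\sum_S\lambda_S\,\phi(S)=\sum_j\phi(S_j)=G'(0)\leq k^2e^2\phi(T).
\]
Divide by $D$ and let $D\to\infty$ through common denominators.
\end{proof}

The core of a game lies in its selectope \cite{hps77,dhp00}. This inclusion
fails for the $r$-core when $r<1$, as a positive additive game shows. The second
step is the following substitute for it.
\begin{lemma}\label{lem:6}
Let $0<r\leq1$, and let $\phi$ be a game such that
$r\sum_S\lambda_S\,\phi(S)\leq\phi(T)$ for each $T\subseteq N$ and each balanced
system $\lambda$ on $T$. Then $\sel(\phi)\cap\core_r(\phi)\neq\emptyset$.
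\end{lemma}
\begin{proof}
Write $m=m^\phi$ and $m^+=\max(m,0)$. For $y\in\bR^n$, put
$\Psi(y):=\max_{x\in\sel(\phi)}\sum_iy_ix_i$. The maximum is reached by giving
$m(K)$ to a member of $K$ with largest $y_i$ if $m(K)\geq0$, and with smallest
$y_i$ otherwise. Thus
\begin{equation}\label{eq:Psi}
\Psi(y)=\sum_{K\neq\emptyset}\Big(m(K)\min_Ky+m^+(K)\big(\max_Ky-\min_Ky\big)\Big).
\end{equation}
By the minimax theorem, it suffices to prove that for all nonnegative weights
$(\lambda_S)_{S\subseteq N}$,
\begin{equation}\label{eq:dual}
r\sum_S\lambda_S\,\phi(S)\leq\Psi(y),\quad\text{where }y_i:=\sum_{S\ni i}\lambda_S.
\end{equation}
We use induction on the number of distinct positive values of $y$. If $y=0$,
both sides vanish. Otherwise, let $\eta$ be the largest value of $y$, let $T$ be
the set where it is attained, and let $\eta'$ be the largest value outside $T$
(with $\eta'=0$ if $T=N$). Let $\cK$ be the collection of sets that meet both
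$T$ and $N\setminus T$, and put $c:=\sum_{K\in\cK}m^+(K)$.

Form new weights $\lambda'$ by moving the fraction $\theta:=(\eta-\eta')/\eta$ of
each weight $\lambda_S$ from $S$ to $S\setminus T$. The corresponding vector $y'$
equals $\eta'$ on $T$ and $y$ elsewhere, so it has fewer distinct positive
values. In (\ref{eq:Psi}), both the minimum and the maximum drop by $\eta-\eta'$
when $K\subseteq T$, and only the maximum does when $K\in\cK$. The other terms
are unchanged. Hence
\[
\Psi(y)-\Psi(y')=(\eta-\eta')\big(\phi(T)+c\big).
\]
On the other hand, for each $S$,
\[
\phi(S)-\phi(S\setminus T)\leq\phi(S\cap T)+\sum_{K\in\cK,\ K\subseteq S}m^+(K).
\]
The weights $\lambda_S/\eta$, placed on the nonempty sets $S\cap T$, form a
balanced system on $T$. Moreover $\sum_{S\supseteq K}\lambda_S\leq\eta$ for each
nonempty $K$. Therefore
\begin{align*}
r\sum_S(\lambda_S-\lambda'_S)\,\phi(S)
&=r\theta\sum_S\lambda_S\big(\phi(S)-\phi(S\setminus T)\big)\\
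&\leq\theta\eta\big(\phi(T)+rc\big)\leq\Psi(y)-\Psi(y').
\end{align*}
Adding (\ref{eq:dual}) for $\lambda'$ gives (\ref{eq:dual}) for $\lambda$.
\end{proof}

\begin{theorem}\label{th:3}
Let $2\leq k\leq n$. For each game $v$ and each $\phi\in\mcore^k(v)$, there is
$q\in\cQ(N)$ such that
\[
x^q(\phi)(S)\geq\max\Big(\frac1n,\frac4{\pi^2k^2}\Big)v(S),\quad\forall S\subseteq N.
\]
This is optimal up to an absolute constant factor:
\[
\max\Big(\frac1n,\frac4{\pi^2k^2}\Big)\leq\rho^*(n,k)\leq\frac8{\min(n,k^2)}.
\]
Moreover, $\limsup_{n\to\infty}\rho^*(n,k)\leq1/R_k$ for fixed $k$.
\end{theorem}
\begin{proof}
The first assertion and the lower bound follow from Lemmas~\ref{lem:5} and
\ref{lem:6}, since $\phi\geq v$.

For the upper bounds, take $v(S)=\phi(S):=\int_0^{|S|/n}G_k$, with $G_k$ from
Lemma~\ref{lem:1}(i). This game is in $\cMG^k(N)$, and $v(N)=1$. If
$\core_r(v)\neq\emptyset$, adding the inequalities for single players gives
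\[
r\,n\int_0^{1/n}G_k\leq1.
\]
As $n\to\infty$, the factor $n\int_0^{1/n}G_k$ tends to $R_k$, which proves the
last assertion. For any $n$, both parts of Lemma~\ref{lem:1} together give
$G_k(t)\geq R_k(1-k^2t)$. Integrating up to $\min(1/n,1/k^2)$, we find
\[
n\int_0^{1/n}G_k\geq\frac{R_k}2\min\Big(1,\frac n{k^2}\Big)
\geq\frac{\min(n,k^2)}8.\qedhere
\]
\end{proof}

\begin{remark}
\begin{enumerate}
\item The upper bounds hold for arbitrary preimputations. So no other way of
turning an element of $\mcore^k(v)$ into individual payoffs has a better order
of guarantee than adapted sharing.
\item For $k=2$, the game used in Proposition~\ref{prop:2}(ii) gives
$\rho^*(n,2)=\rho(n,2)=1/2$. For each fixed $k\geq3$, Theorems~\ref{th:2} and
\ref{th:3} show that $\rho^*(n,k)/\rho(n,k)$ has order
$n^{\lfloor(k-1)/2\rfloor}$. The exact value of $\inf_n\rho^*(n,k)$, which lies
between $4/(\pi^2k^2)$ and $1/R_k$, is left open for $k\geq3$.
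\end{enumerate}
\end{remark}

\end{document}
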